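\documentclass[english,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TE}{\mathcal{E}}
\newcommand{\OE}{\overline{\mathcal{E}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\GM}{\mathcal{G}}
\newcommand{\OX}{\overline{X}}
\newcommand{\OY}{\overline{Y}}
\newcommand{\OZ}{\overline{Z}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Convergence of CBO for min-max problems]{A short proof of mean-field convergence for consensus-based min-max optimization}
\author{Claude}
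\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Borghi, Huang and Qiu that their two-population consensus dynamics reaches a global min-max solution, in mean-field law, to any prescribed accuracy and at an exponential rate. The error of the inner population is treated as a uniformly small perturbation of the outer objective, so that one Laplace estimate controls both consensus points. The mass near the optimizers is bounded from below by testing against a product of cubed cosines and completing a square. The proof uses no tool beyond It\^o's formula. It also shows that the two weight parameters can be chosen independently of each other.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

In a sequential zero-sum game, one player commits to a decision $x$ and the opponent answers with a decision $y$. If the first player pays $\TE(x,y)$, the problem to be solved is
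\begin{equation}\label{minmax}
\min_{x\in\R^d}\max_{y\in\R^d}\TE(x,y)\,.
\end{equation}
Without convexity in $x$ and concavity in $y$ there may be no saddle point, and solutions are defined through the envelope $\OE(x):=\max_y\TE(x,y)$.

\begin{definition}
A pair $(x^*,y^*)$ is a global min-max solution of \eqref{minmax} if $x^*$ minimizes $\OE$ and $y^*$ maximizes $\TE(x^*,\cdot)$.
\end{definition}

Borghi, Huang and Qiu \cite{BHQ} designed a derivative-free particle method for finding such a pair. Their main result, \cite[Theorem 3.4]{BHQ}, concerns its mean-field dynamics: when two weight parameters $\alpha,\beta$ are large, the mean squared distance to $(x^*,y^*)$ decays exponentially until it reaches a prescribed level $\varepsilon$. The purpose of this paper is to prove that theorem in a simpler way.

\subsection{Literature review}

Consensus-based optimization (CBO) originates in \cite{PTTM,CCTT}, and the componentwise noise considered here in \cite{CJLZ}. Fornasier, Klock and Riedl \cite{FKR,FKRa} proved global convergence for minimization problems by joining three estimates through an exit time argument: a differential inequality for the mean squared distance to the minimizer, a quantitative Laplace principle, and a lower bound for the mass near the minimizer. The proof in \cite{BHQ} follows this plan, and so does ours. Lemmas \ref{lemV} and \ref{lemL} below are versions of the first two estimates.

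The mass bound is the most laborious of the three. In \cite{FKR,FKRa,BHQ} it is obtained from an exponential mollifier, whose support is cut into three regions that are estimated separately. The same bound underlies the analysis of the bi-level methods in \cite{CB2O,CSRKE}. Fornasier and Sun \cite{FS} work with a radial polynomial test function for an isotropic model. Huang and Kouhkouh \cite{HK} keep the exponential mollifier, in a Hilbert space, and bound the drift and diffusion terms together by a convex quadratic. Our completion of the square is a step of the same kind. The product of cosines that we use is the first Dirichlet eigenfunction of a cube, a classical tool for exit times of Brownian motion.

For the min-max model itself, Huang and Warnett \cite{HW} have proved well-posedness and a quantitative mean-field limit, and they refer to \cite{BHQ} for convergence. We know of no other proof of the convergence theorem. A different CBO dynamics, aimed at saddle points, is analyzed in \cite{HQR}.

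\subsection{Contribution}

Three parts of the argument in \cite{BHQ} become unnecessary.

The first is the comparison of the outer consensus point with the one that an exact inner maximization would produce \cite[Proposition 3.2]{BHQ}. It requires a stability estimate for weighted means and a Gr\"onwall estimate for fourth moments. Its constant grows at least exponentially in $\alpha$, and this makes both $\beta$ and the hypothesis on the initial law depend on $\alpha$. We compare the two \emph{objectives} instead. The Laplace estimate uses only a gap between the values near the minimizer and the values away from it, and a uniformly small perturbation leaves such a gap open (Proposition \ref{propC}).

The second is the decomposition into regions, which fills the appendix of \cite{BHQ}. For a product of cubed cosines, the required inequality follows everywhere from one identity (Proposition \ref{propM}).

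The third is the separate analysis at time zero, along with the case distinction that follows it. We define the exit time through the ratio of first moment to mass, which is the only feature of the law that enters the Laplace estimate. The exit time is then positive by construction.

The resulting Theorem \ref{main} contains \cite[Theorem 3.4]{BHQ}, see Remark \ref{compare}. Section \ref{sec:dynamics} recalls the model, and Section \ref{sec:convergence} contains the complete proof.

\section{The particle dynamics}\label{sec:dynamics}

Let $\mu$ be a probability measure on $\R^d$ with finite first moment, let $F$ be bounded and measurable, and let $\gamma>0$. We denote the corresponding Gibbs mean by
\[
\GM_\gamma(\mu,F):=\frac{\int z\,e^{-\gamma F(z)}\mu(dz)}{\int e^{-\gamma F(z)}\mu(dz)}\,.
\]
It does not change when a constant is added to $F$. Given two such measures $\rho^X,\rho^Y$ and a bounded continuous objective $\TE$, the inner and outer consensus points of \cite{BHQ} are
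\[
Y_\beta(\rho^Y,x):=\GM_\beta\big(\rho^Y,-\TE(x,\cdot)\big)\,,\qquad
X_{\alpha,\beta}(\rho^X,\rho^Y):=\GM_\alpha\big(\rho^X,\ x\mapsto\TE(x,Y_\beta(\rho^Y,x))\big)\,.
\]
The first is continuous in $x$ by dominated convergence, so the second is well defined.

The algorithm evolves $N$ pairs $(X^i,Y^i)$, with $\rho^X,\rho^Y$ the empirical measures of the two populations. Each $X^i$ is attracted to $X_{\alpha,\beta}(\rho^X,\rho^Y)$ and each $Y^i$ to $Y_\beta(\rho^Y,X^i)$. Every coordinate receives noise proportional to its distance from its target.

We study the mean-field equation of this system, written for the pair $\OZ_t=(\OX_t,\OY_t)\in\R^{2d}$:
\begin{equation}\label{MV}
d\OZ_t=-\lambda(\OZ_t-m_t)\,dt+\sigma\diag(\OZ_t-m_t)\,dW_t\,,\qquad
m_t:=\big(X_{\alpha,\beta}(\rho^X_t,\rho^Y_t),\,Y_\beta(\rho^Y_t,\OX_t)\big)\,.
\end{equation}
Here $\lambda,\sigma>0$, $W$ is a standard Brownian motion in $\R^{2d}$, and $\rho_t^X,\rho_t^Y$ are the laws of $\OX_t,\OY_t$. As in \cite{BHQ}, solutions have continuous paths and satisfy $\sup_{t\le T}\EE[|\OZ_t|^4]<\infty$ for every finite $T$. With $z^*:=(x^*,y^*)$, the quantity to be estimated is the variance function
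\[
\V(t):=\EE[|\OZ_t-z^*|^2]=\EE[|\OX_t-x^*|^2]+\EE[|\OY_t-y^*|^2]\,.
\]
It is continuous in $t$ by uniform integrability.

\section{Global convergence in mean-field law}\label{sec:convergence}

We write $|\cdot|$ for the Euclidean norm and $B_r(a)$ for the closed $\ell^\infty$ ball, which contains the Euclidean ball with the same center and radius. The hypotheses are conveniently expressed through the inner and outer optimality gaps
\[
g(x,y):=\OE(x)-\TE(x,y)\ge0\,,\qquad h(x):=\OE(x)-\OE(x^*)\ge0\,.
\]

\begin{assum}\label{assum}
The function $\TE:\R^{2d}\to\R$ is continuous, and the following hold with positive constants $\bar c_1,\bar c_2,\eta,\eta^*,\nu,R_0,\TE_\infty,\TE_\infty^*$.
\begin{enumerate}
\item[(i)] $\TE$ is bounded.
\item[(iii)] Each $\TE(x,\cdot)$ has a maximizer $\bar y(x)$, the envelope $\OE$ has a minimizer $x^*$, and $y^*=\bar y(x^*)$. The map $\bar y$ is $\bar c_1$-Lipschitz, and $|\bar y(x)|\le\bar c_2$ for all $x$.
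\item[(iv)] For all $x$, one has $g(x,y)^\nu\ge\eta|y-\bar y(x)|$ if $y\in B_{R_0}(\bar y(x))$, and $g(x,y)>\TE_\infty$ otherwise.
\item[(v)] For every $q>0$ there is $r\in(0,R_0]$ with $g(x,y)\le q$ for all $x$ and all $y\in B_r(\bar y(x))$.
\item[(vi)] One has $h(x)^\nu\ge\eta^*|x-x^*|$ if $x\in B_{R_0}(x^*)$, and $h(x)>\TE_\infty^*$ otherwise.
\item[(vii)] For every $q>0$ there is $r\in(0,R_0]$ with $h\le q$ on $B_r(x^*)$.
\end{enumerate}
\end{assum}

\begin{rmk}
This is \cite[Assumption 1]{BHQ} with its labels retained. Its item (ii), a local Lipschitz bound on $\TE$, is left out because we do not need it.
\end{rmk}

For the rest of the paper Assumption \ref{assum} is in force and $\kappa:=2\lambda-\sigma^2>0$. Let $c_*$ be the positive solution of
\begin{equation}\label{cstar}
2|\lambda-\sigma^2|\,c_*+\sigma^2c_*^2=\kappa/2\,.
\end{equation}
The first lemma says how accurate the consensus points must be for $\V$ to decay.

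\begin{lem}\label{lemV}
Suppose that on $[0,T]$ the process $m_t$ is bounded and $\EE[|m_t-z^*|^2]\le c_*^2\V(t)$. Then $\V(t)\le\V(0)e^{-\kappa t/2}$ on $[0,T]$.
\end{lem}

\begin{proof}
Apply It\^o's formula to $|\OZ_t-z^*|^2$. The stochastic integral is a martingale, because $m_t$ and the fourth moments of $\OZ_t$ are bounded. Hence $\V$ is absolutely continuous, and for almost every $t\le T$,
\begin{align*}
\V'(t)&=\EE\big[-2\lambda(\OZ_t-z^*)\cdot(\OZ_t-m_t)+\sigma^2|\OZ_t-m_t|^2\big]\\
&=-\kappa\V(t)+2(\lambda-\sigma^2)\,\EE[(\OZ_t-z^*)\cdot(m_t-z^*)]+\sigma^2\,\EE[|m_t-z^*|^2]\,.
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{cstar}, this is at most $-\kappa\V(t)/2$.
\end{proof}

The accuracy of a Gibbs mean is governed by the ratio of first moment to mass,
\[
Q_r(\mu,a):=\frac{\int|z-a|\,\mu(dz)}{\mu(B_r(a))}\,,
\]
which we set to $+\infty$ if the denominator vanishes.

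\begin{lem}\label{lemL}
Let $q,r,s>0$. If $F\le q$ on $B_r(a)$ and $F(z)\ge2q$ whenever $|z-a|>s$, then
\[
|\GM_\gamma(\mu,F)-a|\le s+e^{-\gamma q}Q_r(\mu,a)\,.
\]
\end{lem}

\begin{proof}
The left side is at most $\int|z-a|e^{-\gamma F}d\mu\big/\int e^{-\gamma F}d\mu$. The set $\{|z-a|\le s\}$ contributes at most $s$ to this quotient. On its complement $e^{-\gamma F}\le e^{-2\gamma q}$, while the denominator is at least $e^{-\gamma q}\mu(B_r(a))$.
\end{proof}

Lemma \ref{lemL} does not require $a$ to minimize $F$. We can therefore apply it directly to the inexact objective seen by the outer population.

\begin{proposition}\label{propC}
For every $\delta>0$ there is $r>0$ with the following property. For every $K>0$ there is $\gamma_0>0$ such that, whenever $\alpha,\beta\ge\gamma_0$ and the measures $\rho^X,\rho^Y$ satisfy
\begin{equation}\label{ratio}
Q_r(\rho^X,x^*)\le K\qquad\text{and}\qquad \sup_{x\in\R^d}Q_r(\rho^Y,\bar y(x))\le K\,,
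\end{equation}
one has
\[
|X_{\alpha,\beta}(\rho^X,\rho^Y)-x^*|+\sup_{x\in\R^d}|Y_\beta(\rho^Y,x)-\bar y(x)|\le\delta\,.
\]
\end{proposition}

\begin{proof}
We choose four constants in turn.
\begin{enumerate}
\item[(a)] Put $q^*:=\frac13\min\{(\eta^*\delta/4)^{1/\nu},\TE_\infty^*\}$. By (vi), $h(x)\ge3q^*$ if $|x-x^*|>\delta/4$.
\item[(b)] By (v), there is $s\in(0,\delta/4]$ such that $g(x,y)\le q^*$ if $|y-\bar y(x)|\le2s$.
\item[(c)] Put $q:=\frac12\min\{(\eta s)^{1/\nu},\TE_\infty\}$. By (iv), $g(x,y)\ge2q$ if $|y-\bar y(x)|>s$.
\item[(d)] By (v) and (vii), there is $r>0$ such that $g(x,\cdot)\le q$ on $B_r(\bar y(x))$ for all $x$, and $h\le q^*$ on $B_r(x^*)$.
\end{enumerate}
Given $K$, take $\gamma_0>0$ with $Ke^{-\gamma_0\min\{q,q^*\}}\le s$.

Since $Y_\beta(\rho^Y,x)=\GM_\beta(\rho^Y,g(x,\cdot))$, Lemma \ref{lemL} together with (c) and (d) gives
\[
|Y_\beta(\rho^Y,x)-\bar y(x)|\le2s\le\delta/2\qquad\text{for all }x\,.
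\]
By (b), the function
\[
F(x):=\TE(x,Y_\beta(\rho^Y,x))-\OE(x^*)=h(x)-g(x,Y_\beta(\rho^Y,x))
\]
then satisfies $h-q^*\le F\le h$. So $F\le q^*$ on $B_r(x^*)$ by (d), and $F(x)\ge2q^*$ for $|x-x^*|>\delta/4$ by (a). Since $X_{\alpha,\beta}(\rho^X,\rho^Y)=\GM_\alpha(\rho^X,F)$, Lemma \ref{lemL} gives
\[
|X_{\alpha,\beta}(\rho^X,\rho^Y)-x^*|\le\delta/4+s\le\delta/2\,.\qedhere
\]
\end{proof}

To maintain \eqref{ratio} along the dynamics, we must know that mass leaves a cube at most exponentially fast. Let $\psi(\theta):=\cos^3\theta$ for $|\theta|<\pi/2$ and $\psi(\theta):=0$ otherwise. Then $\psi\in C^2(\R)$, the functions $\psi,\psi',\psi''$ vanish for $|\theta|\ge\pi/2$, and
\begin{equation}\label{psi}
\psi'=-3\psi\tan\theta\,,\qquad\psi''=(6\tan^2\theta-3)\,\psi\qquad\text{for }|\theta|<\pi/2\,.
\end{equation}
For $r>0$ our test function is
\[
\phi_r(z):=\prod_{k=1}^{2d}\psi(\omega z_k)\,,\qquad z\in\R^{2d}\,,\quad\omega:=\frac{\pi}{2r}\,.
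\]
It takes values in $[0,1]$, vanishes outside $(-r,r)^{2d}$, and is at least $8^{-d}$ on $[-r/2,r/2]^{2d}$.

\begin{proposition}\label{propM}
Let $a\in\R^{2d}$, and suppose that almost surely $|m_t-a|\le H$ for all $t\in[0,T]$. Then on $[0,T]$
\[
\EE[\phi_r(\OZ_t-a)]\ge e^{-\vartheta t}\,\EE[\phi_r(\OZ_0-a)]\,,\qquad\text{where }\ \vartheta:=\frac{3d\lambda^2}{2\sigma^2}+3d\sigma^2\omega^2(r+H)^2\,.
\]
\end{proposition}

\begin{proof}
Write $u:=\OZ_t-m_t$, and evaluate $\phi_r$ and its derivatives at $\OZ_t-a$. By It\^o's formula, the drift of $\phi_r(\OZ_t-a)$ is
\[
L_t:=\sum_{k=1}^{2d}\Big(-\lambda u_k\,\partial_k\phi_r+\frac{\sigma^2}{2}u_k^2\,\partial^2_{k}\phi_r\Big)\,.
\]
If $\OZ_t-a\notin(-r,r)^{2d}$, then $L_t=\phi_r=0$. Otherwise $|u_k|\le r+H$ for every $k$. Setting $w_k:=\omega u_k\tan(\omega(\OZ_t-a)_k)$, we get from \eqref{psi}
\[
L_t=3\phi_r\sum_{k=1}^{2d}\Big(\lambda w_k+\sigma^2w_k^2-\frac{\sigma^2\omega^2}{2}u_k^2\Big)\ge-\vartheta\phi_r\,,
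\]
because $\lambda w+\sigma^2w^2\ge-\lambda^2/(4\sigma^2)$ for every real $w$. The stochastic integral has the bounded integrands $\sigma u_k\partial_k\phi_r$, so it is a martingale. Thus $e^{\vartheta t}\phi_r(\OZ_t-a)$ is a submartingale.
\end{proof}

We can now state and prove the convergence theorem.

\begin{thm}\label{main}
Let Assumption \ref{assum} hold, let $2\lambda>\sigma^2$ and $\bar c_1<c_*$, and let $\varepsilon>0$. There is $r_0>0$, depending only on $\TE,\lambda,\sigma,\varepsilon$, with the following property. For every initial law such that $\V(0)>\varepsilon$ and
\begin{equation}\label{init}
\inf_{|b|\le\bar c_2}\PP\big(\OX_0\in B_{r_0}(x^*),\ \OY_0\in B_{r_0}(b)\big)>0\,,
\end{equation}
there is $\gamma_0>0$ such that every solution of \eqref{MV} with $\alpha,\beta\ge\gamma_0$ satisfies
\[
\V(t)\le\V(0)\exp\Big(-\frac{2\lambda-\sigma^2}{2}\,t\Big)\quad\text{for }t\in[0,T_*]\,,\qquad\V(T_*)=\varepsilon\,,
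\]
for some time $T_*$ with $0<T_*\le T_\varepsilon:=\frac{2}{2\lambda-\sigma^2}\log\frac{\V(0)}{\varepsilon}$.
\end{thm}

\begin{rmk}\label{compare}
The hypotheses of \cite[Theorem 3.4]{BHQ} imply those above. That theorem assumes $\V(0)\ge2\varepsilon$ and
\[
\bar c_1\le\frac14\min\Big\{\frac{\kappa}{16(\lambda+\sigma^2)},\sqrt{\frac{\kappa}{16\sigma^2}}\Big\}\,.
\]
This gives $2|\lambda-\sigma^2|\bar c_1+\sigma^2\bar c_1^2\le\kappa/32+\kappa/256<\kappa/2$, so $\bar c_1<c_*$.

Its condition $(*)$ on the initial law includes a positive lower bound, uniform in $|b|\le\bar c_2$, for the expectation of a $[0,1]$-valued mollifier supported in $B_{r_1}(x^*)\times B_{r_1}(b)$. This implies \eqref{init} as soon as $r_1\le r_0$. The radius $r_1$ is determined in the proof given there and tends to zero as $\alpha\to\infty$, whereas our $r_0$ does not depend on $\alpha$ or $\beta$.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{main}]
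Put $\delta:=(c_*-\bar c_1)\sqrt\varepsilon$, take $r$ from Proposition \ref{propC}, and let $r_0:=r/2$. Define
\[
M(t):=\inf_{|b|\le\bar c_2}\EE\big[\phi_r(\OZ_t-(x^*,b))\big]\,.
\]
By \eqref{init}, $M(0)>0$. The function $M$ is continuous, since $|M(t)-M(t')|\le\EE[\min\{1,\mathrm{Lip}(\phi_r)|\OZ_t-\OZ_{t'}|\}]$. Let $\vartheta$ be the constant of Proposition \ref{propM} for $H:=\delta+2\bar c_2$, and let $\gamma_0$ be given by Proposition \ref{propC} for
\[
K:=2e^{\vartheta T_\varepsilon}\,\frac{\sqrt{\V(0)}+2\bar c_2}{M(0)}\,.
\]
None of these constants depends on $\alpha$ or $\beta$.

Fix $\alpha,\beta\ge\gamma_0$. Let $T_*$ be the first time in $[0,T_\varepsilon]$ at which one of the inequalities
\begin{equation}\label{exit}
\V(t)>\varepsilon\,,\qquad\sqrt{\V(t)}+2\bar c_2<KM(t)
\end{equation}
fails, with $T_*:=T_\varepsilon$ if there is no such time. Both hold at $t=0$. By continuity $T_*>0$, and their non-strict versions hold on $[0,T_*]$.

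Let $t\le T_*$ and $x\in\R^d$. The numerators of $Q_r(\rho^X_t,x^*)$ and $Q_r(\rho_t^Y,\bar y(x))$ are at most $\sqrt{\V(t)}+2\bar c_2$, because $|y^*-\bar y(x)|\le2\bar c_2$. Their denominators are at least $M(t)$. Hence \eqref{ratio} holds, and Proposition \ref{propC} yields the pathwise bound
\[
\big|m_t-(x^*,\bar y(\OX_t))\big|\le\delta\,.
\]
Combining it with (iii) and $\V(t)\ge\varepsilon$, we obtain
\[
\EE[|m_t-z^*|^2]^{1/2}\le\delta+\bar c_1\sqrt{\V(t)}\le c_*\sqrt{\V(t)}\,,\qquad
|m_t-(x^*,b)|\le H\quad\text{for }|b|\le\bar c_2\,.
\]
These are the hypotheses of Lemma \ref{lemV} and Proposition \ref{propM}. Therefore
\begin{equation}\label{decay}
\V(t)\le\V(0)e^{-\kappa t/2}\qquad\text{and}\qquad M(t)\ge M(0)e^{-\vartheta t}\qquad\text{on }[0,T_*]\,.
\end{equation}

In particular $KM(T_*)\ge2\big(\sqrt{\V(0)}+2\bar c_2\big)>\sqrt{\V(T_*)}+2\bar c_2$, so the second inequality in \eqref{exit} still holds at $T_*$. Thus either the first one fails at $T_*$, or $T_*=T_\varepsilon$. In both cases $\V(T_*)\le\varepsilon$, in the latter by \eqref{decay}. As $\V\ge\varepsilon$ on $[0,T_*]$, we conclude that $\V(T_*)=\varepsilon$.
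\end{proof}

\end{document}
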